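\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}

\title{On Polynomial-Time Robust Completion of Random Wide Matrices of Linear Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the efficient completion of a $d\times N$ matrix of rank $r$ after an adversary has altered a small constant fraction of the observed entries in every row and column. We give deterministic conditions on the sampling pattern and the singular subspaces under which the matrix can be recovered to any accuracy in polynomial time. Only the row space needs an efficiently checkable certificate. Suppose that the row space is uniformly random and $N\ge\max\{d,r^2\}$. If all entries are observed, recovery succeeds for every column space of bounded $\ell_1$--$\ell_2$ distortion, including a random one of dimension $(1-\gamma)d$ for any fixed $\gamma>0$. Bounded distortion is also necessary for stable recovery. If the column space is random too, $O(r+\log N)$ random entries per column suffice. The tolerated fraction does not depend on the rank or the condition number. We extend the result to fully observed random $n\times n\times n$ tensors of CP rank up to $n/\log^2 n$. A reduction from the planted sparse vector problem gives evidence that about $r^2$ columns are needed.
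\end{abstract}

\section{Introduction}

This paper is concerned with robust matrix completion, in which a $d\times N$ matrix of rank $r$ must be found from a subset of its entries, some of which are wrong. When the wrong entries are placed at random, convex programming corrects a constant fraction of them \cite{clmw,li}. When they are placed arbitrarily, the standard guarantees allow a fraction $O(1/r)$ of each row and column \cite{hkz,cjsc,nnsaj,ypcc,cgj}. That fraction is optimal if only incoherence is assumed, but for $r$ proportional to $d$ it means a bounded number of errors per column. The algorithm of \cite{cgj} attains it with about $r^2$ samples per column, up to logarithms. Without errors, $O(r\log N)$ samples per column are now known to suffice for incoherent square matrices \cite{yan}.

Our starting point is the work of Ashraphijuo, Aggarwal and Wang \cite{aaw}, which builds on \cite{pbn}. They consider generic wide matrices, with $r\le d/6$ and $N\ge(r+1)(d-r)$. They argue that $O(\max\{r,\log d\})$ samples per column determine the matrix for any vanishing fraction of errors, however large the rank is. Their decoder tries all supports of the noise, and they leave open whether an efficient algorithm can approach such bounds. There is reason for doubt. For square matrices of rank well above $\sqrt d$, correcting a constant fraction of errors would solve a planted sparse vector problem that is regarded as intractable (Section VI).

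We show that this obstacle disappears for wide matrices. Write $X=U\Theta$, where $\Theta$ is a standard Gaussian $r\times N$ matrix, and let $N\ge\max\{d,r^2\}$. We give a polynomial-time algorithm that corrects a constant fraction of adversarial errors per row and column in two settings.
\begin{itemize}
\item All entries are observed, and the range of $U$ is \emph{any} subspace of bounded distortion (Theorem \ref{thm:full}). The rank may be $0.99d$. The same condition is needed for stable recovery by a decoder that knows $U$ and has unlimited time (Theorem \ref{thm:nec}).
\item The range of $U$ is random, and $O(r+\log N)$ random entries per column are observed (Theorem \ref{thm:samp}).
\end{itemize}
The adversary sees both the matrix and the sampling pattern, and the singular values of $U$ are arbitrary. For $N$ polynomial in $d$, these results reach the sampling order of \cite{aaw} throughout its range of $r$ and $N$. They also give robust recovery of random third-order tensors of nearly linear rank (Theorem \ref{thm:tensor}). We know of no published polynomial-time guarantee for a constant fraction of adversarial errors at such ranks.

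Three restrictions should be noted. The probabilistic results concern random matrices, not almost every matrix as in \cite{aaw}. We bound the errors in rows as well as columns, which cannot be avoided (Remark \ref{rem:rows}). Finally, the tolerated fraction is a very small constant, and we have not optimized it.

The main idea is to treat the two singular subspaces differently. An efficient algorithm cannot be expected to certify that a random subspace of $\R^d$ of linear dimension has no nearly sparse vectors \cite{mw,dhpt}. In $\R^N$ with $N\ge r^2$, fourth moments provide such a certificate \cite{bbhksz}. We construct a convex set in which every candidate differs from $X$ by two terms. The columns of the first lie in the \emph{true} column space, which is used only in the analysis. The rows of the second are controlled by the certificate.

Several ingredients come from earlier work. The relaxation of the rank constraint is of the matrix perspective type \cite{bcp}. The clipping step is a variant of the thresholding in \cite{ypcc}. The sampling estimate uses Rademacher averages of nuclear norm balls, as in \cite{ss}. Well-spread subspaces were used for matrix completion without sparse errors in \cite{kllst}.

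Section II fixes the model and the convex sets. Section III presents the algorithm and the deterministic conditions. Section IV verifies them for random matrices and patterns, and Section V for tensors. Section VI contains converse statements, and Section VII lists open questions.

\section{Model and Notations}

Let $X\in\R^{d\times N}$ with $d\le N$, and let $\Omega\subseteq[d]\times[N]$ be the sampling pattern. The observed positions in row $i$ and column $j$ are $\Omega^i\subseteq[N]$ and $\Omega_j\subseteq[d]$. The matrix $M_\Omega$ equals $M$ on $\Omega$ and is zero elsewhere. A parameter $p\in[1/d,1]$ stands for the density of $\Omega$. We observe
\[
Y=(X+W+E)_\Omega .
\]
The sparse noise $W$ is supported on $\Omega$. It is called \emph{$\alpha$-sparse} if it has at most $g=\lfloor\alpha pd\rfloor$ nonzero entries per column and at most $h=\lfloor\alpha pN\rfloor$ per row. The dense noise satisfies $\|E_\Omega\|_F\le\sigma\sqrt p$, and $\sigma=0$ is the case of main interest. Both may depend on $X$ and $\Omega$.

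We write $\|M\|$, $\|M\|_F$, $\|M\|_*$ and $\|M\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. Rows and columns are $M^i$ and $M_j$, and $M[S]$ is a principal submatrix. Put
\[
\|M\|_\row^2=\frac1N\sum_i\|M^i\|_1^2,\quad
\|M\|_\col^2=\frac1d\sum_j\|M_j\|_1^2,
\]
and $\|M\|_\sharp=\max\{\|M\|_\row,\|M\|_\col\}$. If $M$ has at most $ad$ nonzero entries per column and $aN$ per row, then by Cauchy--Schwarz
\begin{equation}\label{eq:sparse}
\|M\|_\sharp\le\sqrt a\,\|M\|_F .
\end{equation}
The letters $C,c$ denote positive absolute constants.

\begin{definition}
For $0<\lambda\le1$, a subspace $\cU\subseteq\R^d$ is \emph{$\lambda$-spread} if $\|x\|_1\ge\lambda\sqrt d\,\|x\|_2$ for all $x\in\cU$, that is, if its distortion is at most $1/\lambda$.
\end{definition}

\begin{definition}
A symmetric $N\times N$ matrix with columns $q_j$ has a \emph{$K$-certificate} if there are symmetric $T_0,\dots,T_N$ with $0\preceq T_0\preceq KI$, $T_j\succeq q_jq_j^\top$ for $j\ge1$, and
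\begin{equation}\label{eq:cert}
\Big\|\sum_{j=1}^Nw_j(NT_j-T_0)\Big\|_F\le K\sqrt N\,\|w\|_2
\end{equation}
for all $w\in\R^N$.
\end{definition}

For $K\ge2$ and $\nu\ge1$, let $\cP(\nu)$ consist of the $d\times d$ matrices with $0\preceq P'\preceq I$ and $P'_{ii}\le\nu/d$ for all $i$. Let $\cQ(K,\nu)$ consist of the $N\times N$ matrices that have a $K$-certificate and satisfy, for all $i,j$,
\[
0\preceq Q'\preceq I,\quad Q'_{jj}\le\nu/N,\quad Q'[\Omega^i]\preceq KpI .
\]

\begin{definition}
The set $\cK(\hat X,\eps)$ consists of all $Z\in\R^{d\times N}$ for which there are $P'\in\cP(\nu)$, $Q'\in\cQ(K,\nu)$ and symmetric $\Gamma,\Gamma'$ such that
\begin{gather}
\begin{bmatrix}P'&Z\\Z^\top&\Gamma\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\Gamma'&Z\\Z^\top&Q'\end{bmatrix}\succeq0,\label{eq:blocks}\\
\max\{\tr\Gamma,\tr\Gamma'\}-2\langle Z,\hat X\rangle+\|\hat X\|_F^2\le\eps^2.\label{eq:ball}
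\end{gather}
\end{definition}

Condition \eqref{eq:cert} bounds the spectral norm of a matrix that is linear in the $T_j$, and $T_j\succeq q_jq_j^\top$ is a Schur complement condition. So $\cK(\hat X,\eps)$ is described by linear matrix inequalities in $O(N^3)$ variables.

Finally, for $M\in\R^{d\times N}$, let $s_j$ be the $(2g+1)$-th largest magnitude in column $j$, and $s'_i$ the $(2h+1)$-th largest in row $i$. The matrix $\clip(M)$ is obtained by moving each $M_{ij}$ to the nearest number of magnitude at most $\max\{s_j,s'_i\}$.

\section{Sampling Conditions for Efficient Completion with Noisy Entries}

In this section nothing is random. Given $\lambda$ and $K$, set
\begin{equation}\label{eq:par}
\tau=\frac{(\lambda/32)^{10}}{2K},\qquad\alpha=\frac{\tau^2}{10^4K}.
\end{equation}
The algorithm receives $Y$, $\Omega$, the parameters $p,\lambda,K,\nu,\sigma$, an accuracy $\delta>0$, and any number $\eps_0\ge2\|X\|_F$. It starts from $X_0=0$ and puts $\eps_t=2^{-t}\eps_0$. If $\eps_t/2\le\max\{\delta,3\sigma/\tau\}$, it returns $X_t$. Otherwise it performs the following round. (Here $X_t$ denotes an iterate, not a column.)
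\begin{enumerate}
\item Find any $Z\in\cK(X_t,\eps_t)$.
\item Set $\tilde Y=Z_\Omega+\clip(Y-Z_\Omega)$.
\item Find any $X_{t+1}\in\cK(X_t,\eps_t)$ such that
\[
\|\tilde Y-(X_{t+1})_\Omega\|_\sharp\le\tau p\,\eps_t .
\]
\end{enumerate}

The analysis needs three lemmas. The first describes the difference between a candidate and the true matrix.

\begin{lemma}\label{lem:str}
Let $P,Q$ be orthogonal projections, $X=PXQ$ and $\|\hat X-X\|_F\le\eps/2$. Let $Z\in\cK(\hat X,\eps)$, with witnesses $P',Q'$, and put $\Delta=Z-X$. Then
\[
(I-P)\Delta=F_1Q'^{1/2},\qquad\Delta(I-Q)=P'^{1/2}F_2,
\]
where $\|\Delta\|_F$, $\|F_1\|_F$ and $\|F_2\|_F$ are at most $2\eps$.
\end{lemma}

\begin{proof}
By the second inequality in \eqref{eq:blocks}, $Z=FQ'^{1/2}$ for some $F$ with $FF^\top\preceq\Gamma'$. The matrix
\[
D=FF^\top-ZZ^\top=F(I-Q')F^\top
\]
is positive semidefinite, and \eqref{eq:ball} gives $\tr D+\|Z-\hat X\|_F^2\le\eps^2$. In particular $\|\Delta\|_F\le3\eps/2$. Take $F_1=(I-P)F$. Since $(I-P)Z=(I-P)\Delta$, the first identity holds, and
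\[
\|F_1\|_F^2=\|(I-P)\Delta\|_F^2+\tr((I-P)D)\le\tfrac94\eps^2+\eps^2 .
\]
The transposed argument gives $F_2$.
\end{proof}

The second lemma shows that a matrix with certified rows is nearly orthogonal to every matrix with nearly sparse rows.

\begin{lemma}\label{lem:flat}
Let $Q'\in\cQ(K,\nu)$ and $0<\beta\le1$. For all $\Delta,F\in\R^{d\times N}$, the number $|\langle\Delta,FQ'^{1/2}\rangle|$ is at most
\[
\|F\|_F\big((2K)^{1/4}\beta^{1/8}\|\Delta\|_F+\beta^{-1/2}\|\Delta\|_\row\big).
\]
\end{lemma}

\begin{proof}
Let $|S|\le\beta N$, and let $x$ be a unit vector supported on $S$. Cauchy--Schwarz and \eqref{eq:cert}, with $w$ the indicator of $S$, give
\[
(x^\top Q'x)^2\le\sum_{j\in S}(q_j^\top x)^2\le\sum_{j\in S}x^\top T_jx\le K\beta+K\sqrt\beta .
\]
Hence $\|Q'[S]\|^{1/2}\le(2K)^{1/4}\beta^{1/8}$. Now let $v=Q'^{1/2}f$, so that $\|v\|_2\le\|f\|_2$. The set $S$ on which $|v_j|>\|f\|_2/\sqrt{\beta N}$ has at most $\beta N$ elements. Splitting an inner product over $S$ and its complement, we get
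\[
|\langle y,v\rangle|\le\|f\|_2\Big((2K)^{1/4}\beta^{1/8}\|y\|_2+\frac{\|y\|_1}{\sqrt{\beta N}}\Big)
\]
for every $y$. Apply this to each row, sum, and use Cauchy--Schwarz.
\end{proof}

The third lemma shows that clipping turns unbounded sparse noise into noise that is small in the norm $\|\cdot\|_\sharp$.

\begin{lemma}\label{lem:clip}
If $W$ is $\alpha$-sparse, then for every $R$,
\[
\|\clip(R+W)-R\|_\sharp\le5\sqrt{\alpha p}\,\|R\|_F .
\]
\end{lemma}

\begin{proof}
Among the $2g+1$ largest entries in column $j$ of $R+W$, at least $g+1$ equal the entries of $R$. Thus $(g+1)s_j^2\le\|R_j\|_2^2$, and likewise $(h+1)s_i'^2\le\|R^i\|_2^2$.

Let $M=\clip(R+W)-R$. Where $W_{ij}=0$ we have $|M_{ij}|\le|R_{ij}|$. Elsewhere $|M_{ij}|\le|R_{ij}|+\max\{s_j,s_i'\}$. Therefore
\begin{align*}
\|M\|_F&\le\|R\|_F+\Big(g\sum_js_j^2+h\sum_is_i'^2\Big)^{1/2}\\
&\le(1+\sqrt2)\|R\|_F .
\end{align*}
Clipping changes at most $2g$ entries per column and $2h$ per row. So \eqref{eq:sparse} applies to $M$ with $a=3\alpha p$.
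\end{proof}

We can now state the deterministic result. The algorithm never checks conditions (i), (iii) or (iv).

\begin{theorem}[Deterministic Efficient Completion]\label{thm:det}
Let $\tau,\alpha$ be as in \eqref{eq:par}. Assume that the pattern $\Omega$ and the orthogonal projections $P,Q$ satisfy the following.

(i) The range of $P$ is $\lambda$-spread.

(ii) $P$ and $Q$ satisfy the constraints defining $\cP(\nu)$ and $\cQ(K,\nu)$ with $K/2,\nu/2$ in place of $K,\nu$.

(iii) $|\Omega_j|\le2pd$, $|\Omega^i|\le2pN$ and $P[\Omega_j]\preceq KpI$ for all $i,j$.

(iv) Whenever $Z=AQ+PB+M$,
\begin{equation}\label{eq:samp}
p\|Z\|_1\le\|Z_\Omega\|_1+\frac{\tau p}{8}\,\Psi(A,B,M),
\end{equation}
where
\[
\Psi=\sqrt N\sum_i\|A^i\|_2+\sqrt d\sum_j\|B_j\|_2+\sqrt{\frac{dN}{\nu}}\,\|M\|_* .
\]
Then, for every $X=PXQ$, every $\alpha$-sparse $W$ and every $E$ with $\|E_\Omega\|_F\le\sigma\sqrt p$, the algorithm returns $\hat X$ with
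\begin{equation}\label{eq:out}
\|\hat X-X\|_F\le\max\{\delta,3\sigma/\tau\}.
\end{equation}
It uses a number of arithmetic operations polynomial in $N$, $\log(1/\tau)$ and $\log(2+\eps_0/\delta)$.
\end{theorem}

\begin{proof}
We prove $\|X_t-X\|_F\le\eps_t/2$ by induction, which gives \eqref{eq:out}. It holds for $t=0$. Assume it for a round that is performed, and write $\eps=\eps_t$. Then $\sigma\le\tau\eps/6$.

\emph{The true matrix is feasible.} The witnesses $P$, $Q$, $\Gamma=X^\top X$ and $\Gamma'=XX^\top$ show that $X\in\cK(X_t,\eps)$. Let $Z$ be the matrix found in step 1. By Lemma \ref{lem:str},
\[
Z-X=P(Z-X)+F_1Q'^{1/2}.
\]
Apply $P[\Omega_j]\preceq KpI$ to the columns of the first term, and $Q'[\Omega^i]\preceq KpI$ to the rows of the second. This gives $\|(Z-X)_\Omega\|_F\le4\sqrt{Kp}\,\eps$. Hence $R=(X-Z+E)_\Omega$ satisfies $\|R\|_F\le5\sqrt{Kp}\,\eps$. Since
\[
\tilde Y-X_\Omega=\clip(R+W)-R+E_\Omega ,
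\]
Lemma \ref{lem:clip}, \eqref{eq:sparse} and (iii) yield
\begin{equation}\label{eq:feas}
\|\tilde Y-X_\Omega\|_\sharp\le25\sqrt{K\alpha}\,p\eps+\sqrt2\,p\sigma\le\tau p\eps/2 .
\end{equation}
So $X$ is feasible in step 3. From now on let $\Delta=X_{t+1}-X$, and let $P',Q',F_1,F_2$ be given by Lemma \ref{lem:str} for this $\Delta$. By \eqref{eq:feas}, $\|\Delta_\Omega\|_\sharp\le3\tau p\eps/2$.

\emph{From the observed entries to all entries.} Choose a nonnegative unit vector $a$ with $\sum_ia_i\|\Delta^i\|_1=\sqrt N\|\Delta\|_\row$, and put $D_a=\diag(a)$. Then
\[
D_a\Delta=(D_a\Delta)Q+D_aP'^{1/2}F_2 .
\]
Here $\sum_ia_i\|\Delta^i\|_2\le2\eps$, and
\[
\|D_aP'^{1/2}F_2\|_*\le\|D_aP'^{1/2}\|_F\|F_2\|_F\le2\eps\sqrt{\nu/d}.
\]
This decomposition has $\Psi\le4\sqrt N\eps$. Also $\|(D_a\Delta)_\Omega\|_1\le\sqrt N\|\Delta_\Omega\|_\row$. Thus \eqref{eq:samp} gives
\[
p\|\Delta\|_\row\le\|\Delta_\Omega\|_\row+\tau p\eps/2 .
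\]
For the columns, choose a unit vector $b$ in the same way, and use $\Delta D_b=P(\Delta D_b)+F_1Q'^{1/2}D_b$ and $Q'_{jj}\le\nu/N$. This has $\Psi\le4\sqrt d\,\eps$ and gives the same inequality for $\|\cdot\|_\col$. Therefore
\begin{equation}\label{eq:sharp}
\|\Delta\|_\sharp\le2\tau\eps .
\end{equation}

\emph{Contraction.} Let $\rho=\lambda/32$ and $\beta=\rho^{16}/(4K^2)$, so that
\[
(2K)^{1/4}\beta^{1/8}=\tau\beta^{-1/2}=\rho^2 .
\]
Put $H=(I-P)\Delta=F_1Q'^{1/2}$. Lemma \ref{lem:flat} and \eqref{eq:sharp} give
\[
\|H\|_F^2=\langle\Delta,H\rangle\le2\eps\,(2\rho^2\eps+2\rho^2\eps),
\]
so $\|H\|_F\le3\rho\eps$. The columns of $P\Delta$ lie in the range of $P$. By (i),
\[
\lambda\|P\Delta\|_F\le\|P\Delta\|_\col\le\|\Delta\|_\col+\|H\|_F\le5\rho\eps .
\]
Hence $\|\Delta\|_F\le8\rho\eps/\lambda=\eps/4=\eps_{t+1}/2$, which completes the induction.

\emph{Running time.} Rescale so that $\eps=1$, and let $L=1+\eps_0/\eps_t\ge1+\|X\|_F$. Steps 1 and 3 are convex feasibility problems in $(Z,P',Q',\Gamma,\Gamma',T_0,\dots,T_N)$ with polynomial-time separation. Their feasible regions lie in a ball of radius polynomial in $N,L,K$.

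For small $s>0$, take $Z=X$ and
\begin{align*}
P'&=(1-2s)P+sI,&\Gamma&=\frac{X^\top X}{1-2s}+sI,\\
Q'&=(1-2s)Q+sI,&\Gamma'&=\frac{XX^\top}{1-2s}+sI .
\end{align*}
In the certificate of $Q$, add $3sNI$ to $T_0$ and $3sI$ to every other $T_j$. We have $\|Q'-Q\|\le s$, and there is slack in (ii), in the induction hypothesis and in \eqref{eq:feas}. So every constraint holds with margin at least $s$ when $1/s$ is a large enough polynomial in $N,L,1/\tau$. Both regions therefore contain a ball of inverse polynomial radius. The ellipsoid method \cite{gls} finds a feasible point in time polynomial in $N$ and $\log(L/\tau)$. There are $O(\log(2+\eps_0/\delta))$ rounds.
\end{proof}

\begin{remark}
Let $\sigma=0$. The iterates then converge to $X$ itself, and an integer matrix is recovered exactly by rounding. The rank is not an input and can be read from the output. By Weyl's inequality, the number of singular values of $\hat X$ above $\delta$ is at most the rank of $X$. Equality holds once $2\delta$ is below the least nonzero singular value of $X$.
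\end{remark}

\section{Sampling Conditions for Random Wide Matrices}

We now verify the conditions of Theorem \ref{thm:det} when the row space is random. We use standard Gaussian estimates from \cite{ver}. In particular, the singular values of a standard Gaussian $m\times r$ matrix lie within $\sqrt r+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$. A standard Gaussian $\theta\in\R^r$ has $\|\theta\|_2^2\le2r+3t$ with probability at least $1-e^{-t}$. In all proofs we may assume that $N$ is large, by increasing the constant in the failure probability.

The next lemma is a special case of \cite[Theorem 1]{alpt}.

\begin{lemma}\label{lem:alpt}
Let $z_1,\dots,z_m$ be independent random vectors in a space of dimension at most $m$. Suppose that $\langle z_j,x\rangle$ has sub-exponential norm at most $C_1$ for all $j$ and all unit $x$, and that $\Pr(\max_j\|z_j\|_2>C_1\sqrt m)\le e^{-\sqrt m}$. Then, with probability at least $1-2e^{-c\sqrt m}$, the matrix with rows $z_j$ has norm at most $C_2\sqrt m$, where $C_2$ depends only on $C_1$.
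\end{lemma}

For a matrix $G$ with rows $\theta_j^\top$, let $\Phi(G)$ be the matrix whose $j$-th row lists the entries of $\theta_j\theta_j^\top-I$. The following lemma adapts the fourth moment certificate of \cite{bbhksz} to our definition.

\begin{lemma}\label{lem:cert}
(a) Let $G\in\R^{N\times r}$ satisfy $G^\top G\succeq(N/K_1)I$ and $\|\Phi(G)\|\le K_2\sqrt N$, with $K_2\ge1$. Then the orthogonal projection onto the range of $G$ has a $K_1K_2$-certificate.

(b) Let $G$ be a standard Gaussian $n\times r$ matrix, and let $m\ge\max\{n,r^2\}$ be an integer. Then $\|\Phi(G)\|\le C\sqrt m$ with probability at least $1-2e^{-c\sqrt m}$.
\end{lemma}

\begin{proof}
(a) Put $S=G(G^\top G)^{-1}$, so that $\|S\|^2\le K_1/N$. The projection has columns $q_j=S\theta_j$. Take $T_j=q_jq_j^\top$ and $T_0=NSS^\top$. Then $T_0\preceq K_1I$, and
\[
NT_j-T_0=NS(\theta_j\theta_j^\top-I)S^\top ,
\]
which gives \eqref{eq:cert}.

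(b) Add independent rows until there are $m$. By the Hanson--Wright inequality, $\langle\theta\theta^\top-I,M\rangle$ has sub-exponential norm at most $C\|M\|_F$. Moreover, $\|\theta\theta^\top-I\|_F\le\|\theta\|_2^2+\sqrt r\le9\sqrt m$, except with probability $e^{-2\sqrt m}\le e^{-\sqrt m}/m$. Lemma \ref{lem:alpt} applies.
\end{proof}

From now on $K$ is a sufficiently large absolute constant, so that \eqref{eq:par} reads $\alpha=c\lambda^{20}$. We first treat the case in which all entries are observed.

\begin{theorem}[Probabilistic Recovery for Every Spread Column Space]\label{thm:full}
Let all entries be observed, with $p=1$. Let $N\ge\max\{d,r^2\}$, and let $\Theta$ be a standard Gaussian $r\times N$ matrix. With probability at least $1-CN^{-3}$, the following holds for all $\lambda$ and all $U\in\R^{d\times r}$ with $\lambda$-spread range. The conclusion of Theorem \ref{thm:det} applies to $X=U\Theta$, with $\alpha=c\lambda^{20}$.
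\end{theorem}

\begin{proof}
Let $P$ and $Q$ project onto the ranges of $U$ and $\Theta^\top$. With the stated probability, $\Theta\Theta^\top\succeq(N/4)I$ and $\|\Phi(\Theta^\top)\|\le C\sqrt N$. By Lemma \ref{lem:cert}, $Q$ then has a $(K/2)$-certificate. Take $\nu=2N$. Since $p=1$, the rest of (ii), and all of (iii) and (iv), hold trivially.
\end{proof}

\begin{remark}\label{rem:kashin}
By Kashin's theorem \cite{kashin,szarek}, for every $\gamma\in(0,1)$ there is $\lambda(\gamma)>0$ such that a uniformly random subspace of $\R^d$ of dimension at most $(1-\gamma)d$ is $\lambda(\gamma)$-spread with probability at least $1-e^{-cd}$. For such a column space, Theorem \ref{thm:full} tolerates a fraction of errors that depends on $\gamma$ alone.
\end{remark}

For missing entries we need three more published inequalities. They are, in order, symmetrization combined with contraction \cite[Lemma 6.3 and Theorem 4.12]{lt}, a case of \cite[Corollary 3.12]{bvh}, and the matrix Chernoff bound \cite{tropp}.

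\begin{lemma}\label{lem:tools}
Let $\omega_{ij}$ be independent Bernoulli$(p)$ variables. Let $\Xi\in\R^{d\times N}$ have entries $\pm\omega_{ij}$, with independent uniform signs.

(a) For every bounded set $\mathcal Z$ of matrices and every $k\ge1$,
\[
\Big\|\sup_{Z\in\mathcal Z}\Big|\sum_{i,j}(p-\omega_{ij})|Z_{ij}|\Big|\Big\|_{L^k}
\le4\Big\|\sup_{Z\in\mathcal Z}|\langle\Xi,Z\rangle|\Big\|_{L^k}.
\]

(b) $\Pr(\|\Xi\|\ge3\sqrt{pN}+t)\le2Ne^{-ct^2}$ for $t\ge0$.

(c) If $S$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, then $\Pr(\|S\|\ge t)\le m2^{-t/b}$ for $t\ge6\|\mathbb ES\|$.
\end{lemma}

\begin{theorem}[Probabilistic Efficient Completion]\label{thm:samp}
Let $N\ge\max\{d,r^2\}$, and let $\Theta$ be a standard Gaussian $r\times N$ matrix. Let each entry be observed with probability $p$, independently of the other entries and of $\Theta$. Let $P$ project onto an $r$-dimensional subspace $\cU\subseteq\R^d$, and assume one of the following.

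(a) $\cU$ is uniformly random, independent of $\Theta$ and $\Omega$, and
\[
pd\ge C(r+\log N).
\]

(b) $\cU$ is fixed and $\lambda$-spread, $P_{ii}\le\mu r/d$ for all $i$, and
\[
pd\ge C\lambda^{-20}\mu r\log N .
\]
Then, with probability at least $1-CN^{-3}$, the conclusion of Theorem \ref{thm:det} applies to $X=U\Theta$ for all $U$ with columns in $\cU$. The fraction $\alpha$ is an absolute constant in case (a), and equals $c\lambda^{20}$ in case (b).
\end{theorem}

\begin{proof}
In case (a), the hypothesis forces $r\le d/16$ and $d\ge C\log N$. So Remark \ref{rem:kashin} gives condition (i) with an absolute $\lambda$. In case (b), condition (i) is assumed.

Put $\nu=c_1\tau^2pd$, where the absolute constant $c_1\le1$ is fixed below. Given any absolute $C_0$, the constant in the hypothesis can be taken so large that $\nu\ge C_0(r+\log N)$, and in case (b) also $\nu\ge C_0\mu r\log N$. Let $G=\Theta^\top$, with rows $\theta_j^\top$, and let $Q$ project onto its range. Every event used below fails with probability $O(N^{-3})$, after union bounds over rows and columns.

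\emph{Conditions (ii) and (iii).} The bounds on $|\Omega_j|$ and $|\Omega^i|$ follow from the scalar Chernoff inequality. As before, $G^\top G\succeq(N/4)I$ and $Q$ has a $(K/2)$-certificate. The Gaussian estimates, applied conditionally on $\Omega$, give
\begin{align*}
Q_{jj}&\le\frac{4\|\theta_j\|_2^2}N\le\frac{4(2r+15\log N)}N\le\frac\nu{2N},\\
\|Q[\Omega^i]\|&\le\frac4N\big(\sqrt{2pN}+\sqrt r+\sqrt{10\log N}\big)^2\le24p .
\end{align*}
In case (a), $\cU$ is the range of a Gaussian $d\times r$ matrix. The same calculation gives $P_{ii}\le\nu/(2d)$ and $\|P[\Omega_j]\|\le24p$. In case (b) the diagonal bound is immediate, and
\[
\|P[\Omega_j]\|=\Big\|\sum_i\omega_{ij}P_iP_i^\top\Big\|\le6p
\]
by Lemma \ref{lem:tools}(c).

\emph{Condition (iv).} Let $\mathcal Z$ be the set of matrices $AQ+PB+M$ with $\Psi(A,B,M)\le1$, and put
\[
\zeta=\sup_{Z\in\mathcal Z}\big|\,p\|Z\|_1-\|Z_\Omega\|_1\big| .
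\]
By homogeneity it suffices to show $\zeta\le\tau p/8$. By duality, $\sup_{Z\in\mathcal Z}|\langle\Xi,Z\rangle|$ is at most
\begin{equation}\label{eq:dual}
\max\Big\{\max_i\frac{\|\Xi^iQ\|_2}{\sqrt N},\ \max_j\frac{\|P\Xi_j\|_2}{\sqrt d},\ \sqrt{\frac\nu{dN}}\,\|\Xi\|\Big\}.
\end{equation}

Let $k=4\log N$. We take $L^k$ norms over all the randomness, including that of the subspaces. Since $pd\ge\log N$, the variables $\|\Xi^i\|_2=|\Omega^i|^{1/2}$ and $\|\Xi_j\|_2=|\Omega_j|^{1/2}$ have $L^k$ norms at most $C\sqrt{pN}$ and $C\sqrt{pd}$.

For a fixed unit vector $v$, concentration on the sphere shows that $\|Qv\|_2$ has $L^k$ norm at most $C\sqrt{(r+k)/N}$. By independence, $\|\Xi^iQ\|_2$ has $L^k$ norm at most $C\sqrt{p\nu}$. The same argument bounds $\|P\Xi_j\|_2$ in case (a). In case (b), Khintchine's inequality bounds its $L^k$ norm over the signs by $\sqrt{k|\Omega_j|\mu r/d}$, which again leads to $C\sqrt{p\nu}$. Finally, $\|\Xi\|$ has $L^k$ norm at most $C\sqrt{pN}$ by Lemma \ref{lem:tools}(b).

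Thus \eqref{eq:dual} is a maximum of at most $3N$ variables, each of $L^k$ norm at most $C\sqrt{p\nu/d}$. Also $(3N)^{1/k}\le2$. Lemma \ref{lem:tools}(a), applied conditionally on $P$ and $Q$, now gives
\[
\|\zeta\|_{L^k}\le C\sqrt{p\nu/d}=C\sqrt{c_1}\,\tau p ,
\]
with $C$ independent of $c_1$. Choose $c_1$ so that $eC\sqrt{c_1}\le1/8$. By Markov's inequality, $\zeta\le\tau p/8$ except with probability $e^{-k}=N^{-4}$.
\end{proof}

\begin{remark}
The range $r\le d/6$, $N\ge(r+1)(d-r)$ of \cite{aaw} implies $N\ge\max\{d,r^2\}$. For a random column space, take
\[
p=\min\{1,\,C(r+\log N)/d\},
\]
and use Theorem \ref{thm:full} if $p=1$ and Theorem \ref{thm:samp} otherwise. This corrects an absolute constant fraction of errors from $O(r+\log N)$ entries per column. The order is optimal in this sampling model: each column needs $r$ entries, and for $p\le1/2$ some column is empty with high probability if $pd\le c\log N$.
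\end{remark}

\section{Conditions for Recovery of Tensors with Noisy Entries}

An $n\times n\times n$ tensor unfolds into an $n\times n^2$ matrix, which is wide enough for ranks close to $n$. Its row space is not uniformly random, but it still has a certificate. Robust tensor decomposition under incoherence assumptions was studied in \cite{ajsn}.

\begin{theorem}[Probabilistic Recovery for CP Rank]\label{thm:tensor}
Let $r\le n/\log^2n$, and let $B,B'$ be independent standard Gaussian $n\times r$ matrices. With probability at least $1-Cn^{-3}$, the following holds for every $U\in\R^{n\times r}$ with $\lambda$-spread range. Suppose that all entries of
\[
\mathcal X_{ijk}=\sum_{s=1}^rU_{is}B_{js}B'_{ks}
\]
are observed. Suppose also that at most a fraction $c\lambda^{20}$ of each fiber $\mathcal X_{\cdot jk}$ and of each slice $\mathcal X_{i\cdot\cdot}$ is corrupted. Then the conclusion of Theorem \ref{thm:det} applies to the $n\times n^2$ unfolding of $\mathcal X$.
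\end{theorem}

\begin{proof}
The unfolding is $UG^\top$, where $G_{(j,k),s}=B_{js}B'_{ks}$. By Lemma \ref{lem:cert}(a) and the proof of Theorem \ref{thm:full}, it suffices to show $G^\top G\succeq cn^2I$ and $\|\Phi(G)\|\le Cn$. Every event used below fails with probability $O(n^{-3})$.

The least singular values of $B$ and $B'$ are at least $\sqrt n/2$. Hence
\[
\|Gx\|_2=\|B\diag(x)B'^\top\|_F\ge(n/4)\|x\|_2 ,
\]
which is the first bound.

The columns of $\Phi(G)$ are indexed by pairs $(s,t)$. Consider first those with $s=t$. Let $J_{js}=B_{js}^2-1$ and $J'_{ks}=B_{ks}'^2-1$. These columns map $x\in\R^r$ to the $n\times n$ matrix
\[
J\diag(x)J'^\top+Jx\mathbf 1^\top+\mathbf 1(J'x)^\top .
\]
The entries of $J$ are independent, centered and sub-exponential. Gaussian concentration of the $\ell_4$ norm gives $\|J^j\|_2\le\|B^j\|_4^2+\sqrt r\le C\sqrt n$, except with probability $e^{-2\sqrt n}$. So $\|J\|,\|J'\|\le C\sqrt n$ by Lemma \ref{lem:alpt}, and these columns form a matrix of norm at most $Cn$.

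By symmetry, it remains to treat the columns with $s<t$. Let $M$ be the Gram matrix of the corresponding columns of $\Phi(B)$. Lemma \ref{lem:cert}(b), with $m=\lceil n^2/\log^4n\rceil$, gives $\|M\|\le Cn^2/\log^4n$. The diagonal entries of $M$ are at most $\max_s\|B_s\|_4^4\le Cn$. For $\Phi(G)$, the Gram matrix is
\[
\sum_{k=1}^nD_kMD_k,\qquad D_k=\diag\big((B'_{ks}B'_{kt})_{s<t}\big).
\]
Condition on $B$. The summands are independent and positive semidefinite, and each has the diagonal part of $M$ as its mean. Replace the $k$-th summand by zero if $\max_sB_{ks}'^2>20\log n$. With probability $1-O(n^{-3})$ this changes nothing. The new summands have norm at most $Cn^2/\log^2n$, and the mean of their sum has norm at most $Cn^2$. By Lemma \ref{lem:tools}(c), the sum has norm at most $Cn^2$, except with probability $r^22^{-c\log^2n}$.
\end{proof}

\section{Converse Statements}

We examine in turn the bound on the errors per row, the condition on the column space, and the number of columns.

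\begin{remark}\label{rem:rows}
A bound on the errors per column, as in \cite[Section IV]{aaw}, does not suffice by itself. One error per column can overwrite every observed entry of the first row. Replacing that row of $X$ by any other vector of the row space then explains the data equally well, even when the noise values are generic.
\end{remark}

Bounded distortion is the classical condition for stable $\ell_1$ decoding with a known subspace \cite{kt}. The usual argument for its necessity carries over to our model.

\begin{theorem}[Necessity of a Spread Column Space]\label{thm:nec}
Let all entries be observed and $g,h\ge1$. Fix $U$, and let $X=U\Theta$ with $\Theta$ standard Gaussian. Suppose that some decoder, which may know $U$ and $\sigma$, has the following property with probability greater than $1/2$ over $\Theta$: for all $\sigma>0$ and all admissible $W,E$, its Frobenius error is at most $L\sigma$. Then every $x$ in the range of $U$ satisfies $\|x\|_1\ge\sqrt g\,\|x\|_2/(2L)$.
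\end{theorem}

\begin{proof}
Write $x=Ub=w+z$, where $w$ keeps the $g$ largest entries of $x$ in magnitude. Then
\[
\|z\|_2^2\le\|z\|_\infty\|z\|_1\le\|x\|_1^2/g .
\]
The total variation distance between $\Theta$ and $\Theta'=\Theta+tbe_1^\top$ tends to zero with $t$. So for small $t>0$ there is a value of $\Theta$ such that the property holds for both $\Theta$ and $\Theta'$. The input
\[
U\Theta'=U\Theta+twe_1^\top+tze_1^\top
\]
is admissible for both matrices with $\sigma=t\|x\|_1/\sqrt g$. Hence $t\|x\|_2\le2L\sigma$.
\end{proof}

Thus, for fully observed matrices with Gaussian coefficients and $N\ge\max\{d,r^2\}$, Theorems \ref{thm:full} and \ref{thm:nec} characterize the column spaces that allow stable recovery from a constant fraction of errors. Knowledge of the subspace and unlimited computation affect only the constants.

For the number of columns we use the planted sparse vector problem. Its input is $G=[G_0\,|\,z]\,O$, where $G_0$ is a standard Gaussian $n\times r$ matrix, $z$ is an independent sparse vector, and $O$ is an unknown random orthogonal matrix. The task is to find $z$ up to scale.

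\begin{theorem}[Reduction from Planted Sparse Vectors]\label{thm:red}
Let $n=d+N$ and $r<d\le N$. Split $G$ into its first $d$ rows $G'$ and last $N$ rows $G''$, and split $z$ into $z',z''$ likewise. Suppose that $z'$ and $z''$ are nonzero and have at most $\alpha d$ and $\alpha N$ nonzero entries. Then $G'G''^\top=U\Theta+W$, where $U,\Theta$ are independent standard Gaussian matrices and $W$ is $\alpha$-sparse with $p=1$. Almost surely, $z$ can be computed up to scale from $G$ and $U\Theta$ in polynomial time.
\end{theorem}

\begin{proof}
Let $U$ and $\Theta^\top$ be the two blocks of $G_0$. The matrix $O$ cancels, so $G'G''^\top=U\Theta+z'z''^\top$. Subtracting $U\Theta$ reveals $z''$ up to scale. Almost surely $G''$ has full column rank. The unique solution of $G''v=z''$ then gives $z=Gv$.
\end{proof}

\begin{remark}
For $z$ of constant density with Gaussian nonzero entries, this problem is believed to be intractable when $n^{1/2+\gamma}\le r\le n/2$ for a fixed $\gamma>0$. The evidence comes from low-degree lower bounds for closely related models \cite{mw}. The known lattice attacks need discrete entries; see \cite[Section 1.2.2]{dhpt}. If the belief is correct, $N\ge r^2$ cannot be replaced by $N\ge r^{2-\gamma}$ in Theorem \ref{thm:full}. We have not proved this unconditionally.
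\end{remark}

\section{Conclusions}

We gave deterministic conditions under which a polynomial-time algorithm completes a matrix despite a constant fraction of adversarial errors in each row and column. A certificate is needed for one singular subspace only. For random matrices with $N\ge\max\{d,r^2\}$, this allows rank linear in $d$ and $O(r+\log N)$ samples per column. It answers the algorithmic question of \cite{aaw} for such matrices, up to constant factors, when $N$ is polynomial in $d$.

It remains open whether $(1+\gamma)r$ samples per column suffice for an efficient decoder when a constant fraction of them is wrong. A faster algorithm with a practical value of $\alpha$ would also be of interest.

\end{document}
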